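# Federated Reinforcement Learning with Exploration: Horizon-Many Communication Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that explore a common unknown environment must communicate to avoid repeating each other's work. This paper shows that the number of communication rounds needed is the horizon $H$, up to logarithmic factors. A scheme with $\tilde O(H)$ rounds attains square-root regret with linear or general value function approximation. Its number of rounds does not depend on the number of states, the dimension, or the number of agents, and it needs no reachability assumption. With $S$ states and $A$ actions, it attains the minimax regret once the agents have jointly played $SAH^3$ episodes. Conversely, with substantially fewer than $H$ rounds every agent pays the full initial cost of exploration. This holds for any protocol, including event-triggered ones with unlimited messages.

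## I. Introduction

Robots, vehicles and industrial devices that face the same environment can learn faster by pooling their experience, but each exchange with a server uses scarce network resources. Gatsis [1] analyzed this tradeoff for two agents and one step of approximate value iteration, with data drawn from a fixed distribution. Salgia and Chi [2] characterized it for a class of Q-learning algorithms with access to a simulator. In a complete reinforcement learning task, however, the agents must discover where the informative data are. Each discovery changes where the other agents should look.

The usual approach to federated exploration is to synchronize when a visit count or a covariance determinant has grown enough. The resulting bounds on the number of rounds grow at least linearly with the number of state-action pairs [3]–[5] or with the feature dimension [6], [7]. See also the recent work [8] on logarithmic communication cost. With general function classes, the corresponding bounds on policy updates grow with the eluder dimension [9].

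Batched learning gives fewer updates in special cases. In tabular problems with $K$ episodes, $O(H+\log\log K)$ batches give the optimal regret, but only once $K$ exceeds a high-degree polynomial in $S$ [10]. In linear models, $O(H)$ deployments suffice under a reachability assumption [11], [12], or without it at a higher polynomial cost in the accuracy [13]. Optimistic policy gradient [14] uses a dimension-free number of batches that is polynomial in $H$ and in the inverse accuracy. The lower bounds in [10], [11] forbid adaptation within a batch, so they do not cover agents that learn on their own between rounds.

This paper proves three results for $M$ agents that play $N$ episodes each, with $K=MN$.

1. **Function approximation.** $O(H\log A\log 2N)$ rounds give regret $\tilde O(dH^3\sqrt K+MH^2)$ in any $d$-dimensional linear Markov decision process. A similar bound holds for general function classes (Theorem 2).
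2. **Tabular problems.** The same number of rounds gives regret $\tilde O(\sqrt{SAH^3K}+SAH^3+MH^2)$ (Theorem 3).
3. **Necessity.** Any protocol with fewer than a constant times $H/\log(2KH)$ rounds has regret $\Omega(M\min\{HN,SAH^2\})$ (Theorem 4).

The scheme uses known ingredients: reward-weighted policy updates [15], policy optimization with exploration bonuses [14], [16], pessimistic value iteration with subsampling [17], and inverse gap weighting [18]. The main new step is an inequality for geometric means. It shows that the uncertainty met by about $H\log A$ successive policies bounds the uncertainty that any policy can meet. The lower bound uses a model of local adaptation studied for bandits in [19].

## II. Problem Setup

The agents interact with independent copies of one environment and are connected to a server.

**Example 1 (Motivating scenario).** Identical robots learn an assembly task with many stages, in which one mistake spoils the attempt. They can share the work of trying the possible moves at a stage. They can only do so after learning how to reach that stage.

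### A. Mathematical Problem Formulation

The environment is a Markov decision process with horizon $H\ge2$ and $A\ge2$ actions. Its states form disjoint countable layers $1,\dots,H+1$, and each episode starts at a fixed state $s_1$. A pair $z=(s,a)$ in layer $h\le H$ yields a known reward $r(z)\in[0,1]$. It then leads to layer $h+1$ according to an unknown law $P(\cdot|z)$.

We write $PV(z)$ and $\mathrm{Var}_z(V)$ for the mean and variance of $V$ at the next state. Value functions vanish on layer $H+1$. Let $V^*$ be the optimal value function and $\pi^*$ a deterministic optimal policy. The problem is *tabular* if each layer has at most $S$ states.

### B. Communication-efficient exploration problem

The agents play their episodes in parallel. In a *round*, which takes place between episodes, they upload messages and the server broadcasts a reply. Between rounds, each agent may adapt to its own observations. Communication is measured by the number of rounds, and learning by the total regret

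$$\mathrm{Reg}=K\,V^*(s_1)-\mathbb E[\text{total reward of all agents}].$$

Throughout, $C$ and $c$ denote positive absolute constants. Let $L=C_0\log(2KHA)$ for a large absolute constant $C_0$, with $SA$ in place of $A$ in the tabular case. Put $\delta=e^{-L}$. The notation $\tilde O$ hides powers of $L$ and, for linear models, of $\log d$.

The schemes divide rewards by $H$, so that values lie in $[0,1]$. Theorem 1 uses these units. All bounds on $\mathrm{Reg}$ are in the original units.

## III. Theoretical scheme for communication-efficient exploration

The server keeps a fallback policy $\hat\pi$ and probabilities $\alpha(z)\in(0,1]$. The *guarded* version of a policy $\pi$ draws $a\sim\pi(\cdot|s)$ and executes it with probability $\alpha(s,a)$. Otherwise it follows $\hat\pi$ from $s$ until the episode ends. Only steps executed before this switch are recorded.

Set $T=\lceil H\log A\rceil$ and $\Lambda=100L^3$.

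**Algorithm 1.** Start with $\alpha\equiv1$ and any $\hat\pi$. Run phases $j=0,1,\dots$, doubling the batch size in each phase, until the episodes run out.

1. Let $\pi_1$ be uniform.
2. For $k=1,\dots,T$, play guarded $\pi_k$ on a fresh batch. From layer $H$ down to layer 1, compute an estimate $Q_k$ of future uncertainty and set
$$V_k(s)=\sum_a\pi_k(a|s)\alpha(s,a)Q_k(s,a),\qquad \pi_{k+1}(a|s)=\pi_k(a|s)\frac{\alpha(s,a)Q_k(s,a)}{V_k(s)}.\tag{1}$$
3. Replay guarded $\pi_1,\dots,\pi_T$ on fresh batches. Compute pessimistic reward values $\underline Q$ and $\underline V(s)=\max_a\underline Q(s,a)$, and the gaps $g(s,a)=\underline V(s)-\underline Q(s,a)$.
4. For $s$ in layer $h$, with $\varepsilon$ and $b$ as in Assumption 2 below, set
$$W(s)=A^{(H+1-h)/T}\prod_{k=1}^TV_k(s)^{1/T},\qquad w(s)=6\varepsilon+(2b+1)\big(16L^2W(s)+H\delta\big).\tag{2}$$
5. Let $\hat\pi$ be greedy for $\underline Q$. At each state with $w(s)\le1/2$, update
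$$\alpha(s,a)\leftarrow\alpha(s,a)\,\frac{\Lambda w(s)}{\Lambda w(s)+g(s,a)}.\tag{3}$$

A phase takes $T+1$ rounds. The estimates must meet two conditions, which Section IV secures from data.

**Assumption 1.** There are functions $u_k(z)\in[\delta,1]$ such that
$$\min\{1,u_k+PV_k\}\le Q_k\le1.$$

Here $u_k(z)$ measures how little batch $k$ says about $z$. Let $\bar u=T/\sum_ku_k^{-1}$ be the harmonic mean.

**Assumption 2.** We have $0\le\underline Q\le r+P\underline V$. For known $\varepsilon,b\ge0$, the slack $\eta=r+P\underline V-\underline Q$ satisfies
$$\eta(z)\le\varepsilon\,\mathrm{Var}_z(\underline V)+b\,\bar u(z)\qquad\text{whenever }\bar u(z)\le1/2.$$

This requires the reward values to be accurate only where the data are plentiful.

**Theorem 1 (Progress in one phase).** *Let Assumptions 1 and 2 hold in phases $0,\dots,j$, where $j<L$. Then $\hat\pi$ and every guarded policy of phase $j+1$ have value at least $V^*(s_1)-(\Lambda+1)w(s_1)$, where $w$ is computed in phase $j$. Moreover, $W(s_1)\le\frac eT\sum_kV_k(s_1)$.*

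The quantity $V_k(s_1)$ is the uncertainty that $\pi_k$ meets after seeing its own data. It is small for a large batch, however poorly $\pi_k$ explores. The theorem turns this on-policy accuracy into near-optimality. The conversion costs a factor $A^{H/T}\le e$, which is why the number of rounds involves neither states nor features.

## IV. Practical schemes for communication-efficient exploration

### A. Value function approximation

Let $\mathcal F$ be a known class of $[0,1]$-valued functions of $z$, compact in the supremum norm. Let $\mathcal N$ be its covering number at scale $1/K$. For a measure $\mu$ of mass at most one, define the width

$$\omega_\mu(z;t)=\sup\big\{|f(z)-f'(z)|:\ f,f'\in\mathcal F,\ \|f-f'\|_{L^2(\mu)}^2\le t\big\}.$$

**Assumption 3.** For each $[0,1]$-valued $V$ and each layer, $PV$ agrees on that layer with a member of $\mathcal F$. There is $d\ge1$ such that $\int\omega_\mu(z;t)\,d\mu\le\sqrt{dt}$ for all such $\mu$ and all $t\ge1/K$.

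The first part is the closure condition of [20]. A linear Markov decision process [21] satisfies Assumption 3 with $d$ equal to its dimension and $\log\mathcal N=O(d\log(2dK))$. In general, one can take $d$ to be 16 times the eluder dimension. Both bounds on $d$ are checked in Appendix B.

In phase $j$, set $B=2^j\lceil M/H\rceil$ and $t=C(L+\log\mathcal N)/B$. For each batch, every agent plays $\lceil HB/M\rceil$ episodes. The server forms $H$ groups of $B$ episodes and uses group $h$ only for layer $h$.

In that layer, let $\hat\mu_k$ put mass $1/B$ on each recorded pair of batch $k$. Let $\hat f_k$ be the least-squares fit in $\mathcal F$ of $V_k$ at the next state. Let $\check f_k$ be the corresponding fit of $\underline V$ from the replay of $\pi_k$. Set

$$u_k=\max\{\delta,\omega_{\hat\mu_k}(\cdot;3t)\},\qquad Q_k=\min\{1,\hat f_k+2u_k\},\qquad \underline Q=\Big[r+\max_k(\check f_k-u_k)\Big]_0^1,\tag{4}$$

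where $[\cdot]_0^1$ clips to $[0,1]$.

**Theorem 2 (Dimension-free communication).** *Under Assumption 3, Algorithm 1 with (4) uses $O(H\log A\log 2N)$ rounds and has*
$$\mathrm{Reg}=\tilde O\Big(H^3\sqrt{dK\log(2\mathcal N)}+MH^2\Big).$$

The leading term depends on $M$ only through the total number of episodes, which is a linear speedup.

### B. Tabular problems

Each batch in step 2 now has two halves of $B$ episodes. If the first half records $z$ exactly $n$ times, set $m_k(z)=\lfloor n/4\rfloor$ when $n\ge16L$, and $m_k(z)=0$ otherwise. Step 2 uses the first $m_k(z)$ transitions from $z$ in the second half.

Step 3 replays each $\pi_k$ for $\nu B$ episodes, where the integer $\nu$ is chosen below. It pools the first $\nu m_k(z)$ transitions from each replay.

Given $m$ transitions from $z$, let $\hat PV$ and $\widehat{\mathrm{Var}}(V)$ be the empirical mean and variance, both zero if $m=0$. Define

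$$\rho(V)=C\sqrt{\frac{L\,\widehat{\mathrm{Var}}(V)}{m+1}}+\frac{CL}{m+1}.$$

With the samples of the respective step, set

$$u_k=\frac1{m_k+1},\qquad Q_k=\min\{1,u_k+\hat PV_k+\rho(V_k)\},\qquad \underline Q=\big[r+\hat P\underline V-\rho(\underline V)\big]_0^1.\tag{5}$$

Take $\varepsilon=\min\{1,\sqrt{SAH/(\nu TB)}\}$ and $b=C_1L/(\varepsilon\nu T)$ for a large constant $C_1$. If too few transitions are available, the agents stop communicating and act arbitrarily.

There are two ways to share the work:

- **Parallel schedule.** All agents share each batch, with $B=2^jM$ and $\nu=1$.
- **Leader schedule.** One agent performs step 2 alone, with $B=2^j$, while the others follow $\hat\pi$. All agents then perform step 3, with $\nu=M$. A phase takes two rounds.

**Theorem 3 (Tabular regret).** *The parallel schedule uses $O(H\log A\log2N)$ rounds and has*
$$\mathrm{Reg}=\tilde O\big(\sqrt{SAH^3K}+SAH^3+MH^2\big).\tag{6}$$
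*The leader schedule uses $O(\log 2N)$ rounds and has*
$$\mathrm{Reg}=\tilde O\big(\sqrt{SAH^3K}+MSAH^3\big).\tag{7}$$

**Remark 1 (Message size).** The estimates (5) need only visit counts and sums of $V$ and $V^2$ over next states. Each round can therefore be replaced by $O(H)$ shorter exchanges that proceed layer by layer. In the parallel schedule, each agent then sends and receives $\tilde O(SAH^2)$ numbers in total and never uploads a transition.

## V. Necessity of communication

For the lower bound, all data may be shared in every round. The times of the rounds may depend on the data of all agents, which includes every event-triggered rule.

**Theorem 4 (Lower bound).** *Let $S,A\ge2$ and $R+1\le cH/\log(2KH)$. For every protocol with at most $R$ rounds, there is a tabular problem on which*
$$\mathrm{Reg}\ge c\,M\min\{HN,\ SAH^2\}.$$

Three consequences follow.

First, too few rounds give essentially no speedup in the time needed to start learning. The regret stays linear until each agent has played order $SAH$ episodes, which up to logarithms is what an isolated agent needs [23]. By (6), $\tilde O(H)$ rounds reduce this time to $\tilde O(H+SAH^2/M)$.

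Second, (6) is optimal up to logarithms, even among protocols with unlimited communication, when $K\ge SAH^3$, $N\ge H$ and $H\ge CL$. A centralized learner has regret $\Omega(\sqrt{SAH^3K})$ [24]. Applying Theorem 4 to the first $\lfloor cH/\log(2KH)\rfloor$ episodes shows that the term $MH^2$ is also needed.

Third, (7) shows that the lower bound has the right dependence on $M$, $S$ and $A$. Tabular problems are linear with $d=SA$, so the lower bound also applies in the setting of Theorem 2.

## VI. Concluding remarks

Up to logarithmic factors, sharing the cost of exploration takes $H$ rounds of communication. Three matters remain open. The terms $SAH^3$ and $MSAH^3$ in Theorem 3 exceed the corresponding lower bounds by a factor $H$. The power of $H$ in the regret of Theorem 2 is not claimed to be optimal. The estimates (4) need not be efficiently computable for every function class.

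## Appendix

### A. Proof of Theorem 1

Fix a phase, and let $\alpha$ denote the probabilities in use before the update (3).

**Lemma 1.** *For every pair $z=(s,a)$,*
$$W(s)\ge\alpha(z)PW(z),\qquad W(s)\ge\alpha(z)\min\Big\{\frac12,\ PW(z)+\frac{\bar u(z)}{4L^2}\Big\}.\tag{8}$$

*Proof.* A tilde denotes the geometric mean over $k$. Multiplying the updates (1), and using $\pi_1=1/A$ and $\pi_{T+1}\le1$, gives
$$\alpha(z)\tilde Q(z)\le A^{1/T}\tilde V(s).$$
Fix $z$ and put $v_k=PV_k(z)\in[0,1]$. Assumption 1 and Hölder's inequality give $\tilde Q\ge\tilde v\ge P\tilde V$. This proves the first inequality in (8). For the second, it suffices to show that $\tilde Q<1/2$ implies $\tilde Q\ge\tilde v+\bar u/(4L^2)$.

Let $I=\{k:u_k+v_k<1\}$ and $\theta=|I|/T$. Outside $I$ we have $Q_k=1$, so $I$ is nonempty. Let $u_I$ and $v_I$ be the geometric means over $I$, and put $y=u_I+v_I$.

The geometric mean is superadditive, so $y<1$ and $\tilde Q\ge y^\theta$. Since $y\ge e^{-L}$ and $\tilde Q<1/2$, we get $\theta\ge1/(2L)$. Also $\tilde v\le v_I^\theta$. Concavity of $x^\theta$ now gives
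$$\tilde Q-\tilde v\ \ge\ y^\theta-v_I^\theta\ \ge\ \theta y^{\theta-1}u_I\ \ge\ \theta u_I\ \ge\ \theta\frac{|I|}{\sum_{k\in I}u_k^{-1}}\ \ge\ \theta^2\bar u.\qquad\square$$

Let $\mathbb E_s$ and $\mathbb P_s$ refer to the unguarded policy $\pi^*$ started at $s$. Sums below run along its trajectory. We prove by induction on the phase that, at the start of phase $j$,
$$\sup_s\mathbb E_s\sum_h\log\frac1{\alpha(z_h)}\le\frac{8Lj}{\Lambda}.\tag{9}$$
This holds for $j=0$.

*Step 1: the optimal policy is rarely suppressed.* Let $X$ be the sum in (9) and let $x_0=8L^2/\Lambda$. Expand $X^i$ over ordered tuples of times and apply (9) repeatedly with the Markov property. This gives $\mathbb E_sX^i\le i!\,x_0^i$, and hence $\mathbb E_se^{X/(2x_0)}\le2$. Since $\Lambda=100L^3$, the product $\Gamma=\prod_h\alpha(z_h)=e^{-X}$ satisfies $\mathbb P_s(\Gamma<1/2)\le\delta$.

*Step 2: the optimal policy is covered.* Call $z$ *bad* if $\bar u(z)>1/2$ or $PW(z)+\bar u(z)/(4L^2)>1/2$. Let $\tau$ be the first layer with a bad pair, or $H+1$ if there is none. By (8),
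$$8L^2W(s)\ge\begin{cases}\alpha(z)&\text{if $z$ is bad},\\ \alpha(z)\big(\bar u(z)+8L^2PW(z)\big)&\text{otherwise.}\end{cases}$$
Put $U=\sum_{h<\tau}\bar u(z_h)+\mathbf 1\{\tau\le H\}$, so that $U\le H$. Unrolling the inequality gives $8L^2W(s)\ge\mathbb E_s[\Gamma U]$. By Step 1,
$$\mathbb E_sU\le16L^2W(s)+H\delta.\tag{10}$$

*Step 3: the optimal policy has small gaps.* Assumption 2 gives $0\le\underline V\le V^*$. Put $Z=V^*-\underline V$. Along $\pi^*$ we have $Z=PZ+\eta-g$. Define
$$G=\mathbb E_s\sum_{h<\tau}g(z_h),\qquad E=\mathbb E_s\sum_{h<\tau}\eta(z_h).$$
Then
$$Z(s)+G\le E+\mathbb P_s(\tau\le H).\tag{11}$$

Let $Y_h\in[0,1]$ be the reward collected before layer $h$ plus $\underline V(s_h)$. The conditional mean of $Y_{h+1}$ is at least $Y_h-g(z_h)$, and its conditional variance is $\mathrm{Var}_{z_h}(\underline V)$. Telescoping $Y_h^2$ and using (11) gives
$$\mathbb E_s\sum_{h<\tau}\mathrm{Var}_{z_h}(\underline V)\le1+2G\le3+2E.$$

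Suppose $w(s)<1$, so that $\varepsilon<1/6$. Assumption 2 gives $E\le\varepsilon(3+2E)+b\,\mathbb E_sU$, and hence $E\le6\varepsilon+2b\,\mathbb E_sU$. With (2), (10) and (11), this yields
$$Z(s)+G\le w(s),\qquad \mathbb P_s(\tau\le H)\le w(s).\tag{12}$$
If $w(s)\ge1$, then $Z(s)\le w(s)$ holds trivially.

*Step 4: closing the induction.* For $i\ge1$, let $\mathcal S_i=\{s:2^{-i-1}<w(s)\le2^{-i}\}$. Since $w\ge\delta$, at most $2L$ of these sets are nonempty. Define
$$G_i=\sup_s\mathbb E_s\sum_hg(z_h)\mathbf 1\{s_h\in\mathcal S_i\}\le H.$$
By the Markov property at the first visit to $\mathcal S_i$, the supremum can be taken over $s\in\mathcal S_i$. Splitting the sum at $\tau$ and using (12) gives $G_i\le2^{-i}+G_i/2$, so $G_i\le2^{1-i}$.

The update (3) raises $\log(1/\alpha)$ by at most $g/(\Lambda w)$, and only on these sets. It therefore raises the left side of (9) by at most $\sum_i2^{i+1}G_i/\Lambda\le8L/\Lambda$. This proves (9) for phase $j+1$.

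*Step 5: every guarded policy is nearly optimal.* Let $\alpha'$ be the updated probabilities. By Assumption 2, the new $\hat\pi$ has value at least $\underline V$. We show by backward induction that any guarded policy that has not yet switched has value at least $\underline V(s)-\Lambda w(s)$.

This is trivial if $w(s)>1/2$. Otherwise, after the policy draws $a$, its shortfall relative to $\underline V(s)$ is at most
$$\alpha'(z)\big(g(z)+\Lambda Pw(z)\big)\le\frac{\Lambda w(s)}{\Lambda w(s)+g(z)}\big(g(z)+\Lambda w(s)\big)=\Lambda w(s).$$
Here we used $\alpha(z)Pw(z)\le w(s)$, which follows from (8).

Adding $Z(s_1)\le w(s_1)$ proves the first claim of the theorem. The second follows from $A^{H/T}\le e$ and the inequality of arithmetic and geometric means. ∎

### B. Proof of Theorem 2

Fix a batch and a layer. Let $\mu=\mu_k$ give the probability that guarded $\pi_k$ records each pair. The function being regressed depends only on earlier data and on groups assigned to deeper layers. It is therefore independent of the current group, given the earlier data.

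With probability $1-O(\delta)$, the following hold:

- For all $f,f'\in\mathcal F$, each of $\|f-f'\|_{L^2(\mu)}^2$ and $\|f-f'\|_{L^2(\hat\mu_k)}^2$ is at most twice the other plus $t$.
- The fits satisfy $\|\hat f_k-PV_k\|_{L^2(\mu)}^2\le t$ and $\|\check f_k-P\underline V\|_{L^2(\mu)}^2\le t$.

Both follow from Bernstein's inequality and a union bound over a $1/K$-cover. Indeed, the squared difference and the excess squared loss are bounded and have variance at most four times their mean. Episodes without a record contribute zero. By the choice of $C_0$, these events hold throughout the run with probability at least $1-1/K$.

On these events,
$$\omega_\mu(\cdot;t)\le u_k\le\delta+\omega_\mu(\cdot;7t),$$
and both fits have pointwise error at most $u_k$. Thus Assumption 1 holds. Also $0\le\eta\le2\min_ku_k\le2\bar u$, so Assumption 2 holds with $\varepsilon=0$ and $b=2$. Finally, $Q_k-PV_k\le3u_k$, and telescoping over the layers gives
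$$V_k(s_1)=\sum_z\mu_k(z)(Q_k-PV_k)(z)\le3H\big(\delta+\sqrt{7dt}\big).$$

By Theorem 1, each episode of the next phase has rescaled regret $\tilde O(H\sqrt{dt})$. That phase has $O(THB)$ episodes, and it starts only if $THB\le K$. Its rescaled regret is therefore $\tilde O(H^2\sqrt{dK\log(2\mathcal N)})$.

Phase 0 costs $O(T(M+H))$, and the failure event costs at most one in expectation. There are at most $1+\log_2N$ phases. Multiplying by $H$ proves the theorem. ∎

*Bounds on $d$.* For linear functions of features $\phi$, let $\Phi=\int\phi\phi^{\mathsf T}d\mu$. Then $\omega_\mu(z;t)^2\le t\,\phi(z)^{\mathsf T}\Phi^\dagger\phi(z)$ for $\mu$-almost every $z$. The right side integrates to $t\operatorname{rank}\Phi$, and Cauchy–Schwarz gives the claim.

The following argument is in the spirit of [22]. Let $d_E\ge1$ bound the eluder dimension at scale $1/K$. Thus, for each $\Delta\ge1/K$, it bounds the length of any sequence in which every point has a difference $f-f'$ that exceeds $\Delta$ there and has sum of squares at most $\Delta^2$ on the earlier points.

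Let $p=\mu(\omega_\mu(\cdot;t)>\Delta)>0$. Draw $1+\lfloor p\Delta^2/(2t)\rfloor$ independent points from $\mu$ conditioned on this event, and choose a witnessing difference for each. Each witness has expected sum of squares at most $\Delta^2/2$ on the earlier points. By Markov's inequality, some draw has an admissible subsequence of at least half the length. Hence $p\le4d_Et/\Delta^2$. Integrating $\min\{1,4d_Et/\Delta^2\}$ over $\Delta$ gives $\int\omega_\mu\,d\mu\le4\sqrt{d_Et}$.

### C. Proof of Theorem 3

For each half-batch and each replay, draw in advance an independent list of next states for every pair. The $i$th recorded visit uses the $i$th entry. We analyze the version of the algorithm that always reads the required entries, whether or not the visits occurred.

Let $\mu_k(z)$ be the probability that guarded $\pi_k$ records $z$. By Chernoff's bound, the first-half count satisfies $n<\max\{2B\mu_k(z),16L\}$ except with probability $\delta$. In that case, $m_k(z)>0$ implies $B\mu_k(z)>8L$ and $m_k(z)\le B\mu_k(z)/2$. The second half and the replay then supply enough visits except with probability $2\delta$. So the two versions coincide with probability at least $1-1/K$.

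The lists are independent of the numbers $m_k$ that determine how many entries are read. Given these numbers, the entries for layer $h$ are independent of the value function computed on layer $h+1$. The empirical Bernstein inequality and the concentration of the sample standard deviation [25] therefore give, with probability $1-O(\delta)$,
$$|\hat PV-PV|\le\rho(V)\le C'\sqrt{\frac{L\,\mathrm{Var}_z(V)}{m+1}}+\frac{C'L}{m+1}$$
for an absolute constant $C'$. These bounds hold throughout the run with probability at least $1-1/K$.

They imply Assumption 1 and $0\le\eta\le2\rho(\underline V)$. If $\bar u\le1/2$, the pooled sample size is
$$\nu\sum_km_k=\nu T(\bar u^{-1}-1)\ge\frac{\nu T}{2\bar u}.$$
The inequality $2\sqrt{xy}\le\varepsilon x+y/\varepsilon$ now gives Assumption 2 with the stated $b$.

It remains to bound $V_k(s_1)$. Let $\mu'_k$ give the recording probabilities in the model $\hat P$, with zero rows where $m_k=0$. Then $Q_k\ge\hat PV_k$ and
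$$V_k(s_1)=\sum_z\mu'_k\,(Q_k-\hat PV_k).$$
Jensen's inequality gives $V_k(s)^2\le\sum_a\pi_k\alpha Q_k^2$, so
$$\sum_z\mu'_k\,\widehat{\mathrm{Var}}(V_k)\le\sum_z\mu'_k\big(Q_k^2-(\hat PV_k)^2\big)\le2V_k(s_1).$$
Put $X=\sum_z\mu'_ku_k$. By (5) and Cauchy–Schwarz, $V_k(s_1)\le C\sqrt{LXV_k(s_1)}+CLX$. Hence $V_k(s_1)=O(LX)$.

Given $m_k$, the rows of $\hat P$ are independent and have mean at most $P$. Thus $\mu'_k$ has conditional mean at most $\mu_k$. Also $u_k\le17L/(n+1)$, and the binomial count satisfies $\mathbb E[1/(n+1)]\le1/(B\mu_k)$. It follows that
$$\mathbb EV_k(s_1)=O(L^2SAH/B).$$

By Theorem 1, the expected rescaled regret per episode in the next phase is
$$\tilde O\Big(\sqrt{\frac{SAH}{\nu TB}}+\frac{SAH}{B}\Big).$$
Under either schedule, that phase has at most $6\nu TB$ episodes and starts only if $3\nu TB\le K$. It therefore contributes $\tilde O(\sqrt{SAHK}+\nu TSAH)$. Phase 0 contributes at most $3TM$, and the failure events contribute $O(1)$. Summing over the phases and multiplying by $H$ gives (6) and (7). ∎

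### D. Proof of Theorem 4

Let $H_0=\lfloor H/2\rfloor$, $\ell=\log(2KH)$, and $p=\min\{1,c_1SAH/N\}$ for a small constant $c_1$. Each layer after the first has $S-1$ *live* states and one *dead* state.

- From $s_1$, every action leads to a uniform live state with probability $p$, and to the dead state otherwise.
- In layers $2,\dots,H_0$, each live state has one correct action, chosen independently and uniformly. It leads to a uniform live state. The other actions lead to the dead state.
- Beyond layer $H_0$, live states stay live and pay reward one. Dead states stay dead, and all other rewards are zero.

Thus $V^*(s_1)\ge pH/2$. Fix the internal randomness of the protocol. The rounds split time into at most $R+1$ epochs.

Condition on all data at the start of an epoch. Let $f$ be the deepest layer in which a live state has been visited, with $f=1$ initially. The correct actions in deeper layers are still independent and uniform. For one agent, consider the run in which no further round occurs. Its actual run in the epoch is a prefix of this one, whatever triggers the next round.

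Call a live state in layers $f+1,\dots,H_0$ *exposed* once this agent has played there either the correct action or at least $A/2$ distinct wrong actions. At an unexposed state, the conditional probability of a correct guess is at most $q=\min\{1/2,2/A\}$. Each of the following statements holds for all $t\le N$, except with probability $(2KH)^{-8}$.

1. Among the first $t$ episodes, at most $2pt+C\ell$ become live. This is Chernoff's bound.
2. Among the first $t$ live episodes, at most $C(qt+\ell)$ correct guesses occur at unexposed states. Indeed, a wrong guess kills the episode, so the number in one episode is conditionally dominated by a variable $J$ with $\mathbb P(J\ge i)=q^i$. We have $\mathbb E(3/2)^J\le1+2q$, and Markov's inequality applies to the product.
3. No episode passes more than $C\ell$ of these layers in which fewer than half of the live states are exposed. Indeed, the episode enters such a layer at a uniform live state and dies there with conditional probability at least $1/4$.

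Each live episode contains at most one wrong guess. By statements 1 and 2, the first $t$ episodes therefore expose $O(pt/A+\ell)$ states. Only $O(pt/(SA)+\ell)$ layers can then have half of their live states exposed. By statement 3, an epoch of length $t$ increases $\min\{f,H_0+1\}$ by $O(pt/(SA)+\ell)$.

Take a union bound over the agents and the at most $N$ nonempty epochs. With probability at least $1-1/(4N)$, the final value of $f$ satisfies
$$\min\{f,H_0+1\}\le1+C\Big(\frac{pN}{SA}+(R+1)\ell\Big)\le H_0,$$
provided $c_1$ is small and $c\le c_1/4$. On this event no reward is collected.

The hypothesis on $R$ gives $c_1H\ge1$, so $p\ge1/N$. The expected total reward is thus at most $KH/(4N)\le KpH/4$. Averaged over the correct actions, the regret is at least
$$\frac{KpH}{4}\ge cM\min\{HN,SAH^2\}.$$
Some choice of the correct actions attains this average. ∎
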